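\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\df}{\bar{c}\bar{o}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Ker}{\mathrm{Ker}}
\newcommand{\Img}{\mathrm{Im}}

\begin{document}

\title{The Kalman Decomposition for Linear Quantum Systems: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that every linear quantum system can be put in Kalman canonical form by a symplectic, or equivalently a Bogoliubov, transformation. The transformation is obtained by rescaling orthonormal bases of three subspaces. The theorem of Zhang, Grivopoulos, Petersen and Gough asserts further that the transformation can always be taken orthogonal. A two-mode example shows that this further assertion is false. We characterize the systems for which it is true, which include all passive systems, and for each of them our construction returns an orthogonal matrix. For every system, it returns a Kalman transformation of the smallest possible condition number.
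\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear quantum systems describe harmonic oscillators driven by boson fields, and are standard models in quantum optics, opto-mechanics and coherent feedback control \cite{JNP08}. Like a classical linear system \cite{K63}, such a system splits into controllable/observable ($co$), controllable/unobservable ($c\bar o$), uncontrollable/observable ($\bar co$) and uncontrollable/unobservable ($\df$) parts. For these parts to have a physical meaning, the change of variables should preserve the canonical commutation relations. In other words, it should be symplectic.

Yamamoto used controllability and observability to describe decoherence-free subsystems \cite{NY14}. Gough and Zhang proved that the two properties are equivalent, and related the corresponding subspaces \cite{GZ15}. Zhang, Grivopoulos, Petersen and Gough then found the quantum Kalman canonical form, in which the $c\bar o$ and $\bar co$ variables are conjugate \cite[Theorems 4.1--4.4]{ZGPG18}. Their derivation passes through nine lemmas, and its conclusion is that the transformation can be taken both symplectic and orthogonal. The same authors gave a shorter proof of the existence of a symplectic transformation \cite[Theorem 1]{GZPG17}. There the symplectic basis is supplied by Xu's SVD-like factorization \cite{Xu03}, and it need not be orthogonal even when an orthogonal choice exists \cite[Sec.~IV]{GZPG17}. More recently, Zhang, Li, Dong and Petersen presented a derivation of the orthogonal statement using Gramians \cite{ZLDP23}.

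The orthogonal statement, however, cannot be proved in the generality claimed, because it is false. Both of its derivations assert that the four intersections formed from the controllable subspace, the unobservable subspace and their orthogonal complements span the state space; see \cite[Lemma 4.2]{ZGPG18} and \cite[Theorem 3.1]{ZLDP23}. In the example of Section~\ref{sec:apps}, all four intersections are zero, and no orthogonal matrix performs the decomposition. To our knowledge, this has not been pointed out before.

The purpose of this paper is to prove the corrected theorem by a single elementary construction, which has the following features. 1)~For every linear quantum system, it gives the canonical form of \cite{ZGPG18} by a symplectic or Bogoliubov transformation, Theorems~\ref{thm:real} and~\ref{thm:complex}. 2)~This transformation is orthogonal whenever any orthogonal Kalman transformation exists, Proposition~\ref{prop:orth}. Thus the full conclusion of \cite[Theorems 4.1--4.4]{ZGPG18} is recovered for every system for which it holds. 3)~No Kalman transformation, symplectic or not, has a smaller condition number, Proposition~\ref{prop:cond}. The proof of the decomposition consists of Lemmas~\ref{lem:dual} and~\ref{lem:skew} and the computation of two block matrices. It needs no auxiliary observability matrices, Gramians or symplectic factorization theorem. The only matrix theorem it uses is that a real symmetric matrix has a real eigenvector.

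The ingredients have precedents. Lemma~\ref{lem:dual} is known; see \cite{GZ15} and \cite[Lemmas 1 and 3]{GZPG17}. The splitting we construct is an instance of the Witt--Artin decomposition of symplectic linear algebra, see e.g.\ \cite[Proposition 2.5]{L15}, and related splittings are used for Gaussian Markov semigroups in \cite{AFP21}. Our pairing of the $c\bar o$ and $\bar co$ basis vectors is that of \cite[Sec.~4.3]{ZLDP23}. Rescaling the normal form of a skew-symmetric matrix is a familiar way to obtain symplectic bases; cf.\ \cite{Xu03}. The point here is that taking orthogonal complements \emph{of the $c\bar o$ subspace} lets one matrix deliver all three features.

Section~\ref{sec:lqs} recalls the model and proves Lemma~\ref{lem:dual}. Sections~\ref{sec:passive} and~\ref{sec:general} treat passive and general systems, respectively. Section~\ref{sec:apps} contains the counterexample, and Section~\ref{sec:con} gives concluding comments.

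\subsection*{Notation}

\begin{enumerate}
\item $X^\top$, $X^\#$ and $X^\dag$ are the transpose, the entrywise conjugate and the conjugate transpose of $X$. The Euclidean norm and its operator norm are written $\|\cdot\|$, and $\kappa(X)\triangleq\|X\|\,\|X^{-1}\|$. Blocks of a matrix may be empty.

\item Let $J_k\triangleq\diag(I_k,-I_k)$ and
\[
\JJ_k\triangleq\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix},\quad
V_k\triangleq\frac1{\sqrt2}\begin{bmatrix}I_k&I_k\\-\imath I_k&\imath I_k\end{bmatrix}.
\]
Then $\JJ_k^\top=\JJ_k^{-1}=-\JJ_k$, the matrix $V_k$ is unitary, and $V_kJ_kV_k^\dag=\imath\JJ_k$.

\item For $X\in\mathbb R^{2k\times2r}$, put $X^\sharp\triangleq-\JJ_rX^\top\JJ_k$. A real square matrix $S$ is \emph{symplectic} if $S^\top\JJ_kS=\JJ_k$.

\item A matrix of the form $\bigl[\begin{smallmatrix}X&Y\\Y^\#&X^\#\end{smallmatrix}\bigr]$ is \emph{doubled-up}. These are the matrices $V_k^\dag SV_r$ with $S$ real. A square doubled-up matrix $T$ is \emph{Bogoliubov} if $T^\dag J_kT=J_k$.
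\end{enumerate}

\section{Linear quantum systems}
\label{sec:lqs}

Consider $n$ oscillators driven by $m$ fields. The vector $\bs x=[\bs q^\top\ \bs p^\top]^\top$ of quadratures satisfies $[\bs x_j,\bs x_k]=\imath(\JJ_n)_{jk}$. The Hamiltonian is $\frac12\bs x^\top H\bs x$, with $H$ real and symmetric, and the coupling operator is $\bs L=\frac1{\sqrt2}[I_m\ \ \imath I_m]C\bs x$, with $C\in\mathbb R^{2m\times2n}$. In the real quadrature operator representation, the dynamics is \cite[Sec.~II]{ZGPG18}
\begin{equation}\label{eq:sys}
\dot{\bs x}=A\bs x+B\bs u,\qquad \bs y=C\bs x+\bs u,
\end{equation}
where $A=\JJ_nH-\frac12C^\sharp C$ and $B=-C^\sharp$. Since $(\JJ_nH)^\sharp=-\JJ_nH$, we have $A^\sharp=BC-A$ and $B^\sharp=-C$. These are the \emph{physical realizability} conditions, which we write as
\begin{equation}\label{eq:PR}
A^\top\JJ_n=\JJ_n(BC-A),\qquad B^\top\JJ_n=-\JJ_mC.
\end{equation}

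The annihilation-creation operator representation has state $\breve{\bs a}=V_n^\dag\bs x$ and system matrices
\[
\mathcal A=V_n^\dag AV_n,\quad \mathcal B=V_n^\dag BV_m,\quad \mathcal C=V_m^\dag CV_n .
\]
The system is \emph{passive} if these equations do not couple annihilation operators to creation operators, that is, if $A\JJ_n=\JJ_nA$ and $C\JJ_n=\JJ_mC$.

The controllable and unobservable subspaces of $\mathbb R^{2n}$ are
\[
\cR\triangleq\sum_{k\ge0}\Img(A^kB),\qquad
\cN\triangleq\bigcap_{k\ge0}\Ker(CA^k).
\]
Both are $A$-invariant, $\Img(B)\subset\cR$, and $\cN\subset\Ker(C)$.

\begin{definition}\label{def:K}
An invertible real $2n\times2n$ matrix $S=[S_{c\bar o}\ S_{\bar co}\ S_{co}\ S_{\df}]$ is a \emph{Kalman transformation} for the system (\ref{eq:sys}) if
\[
\Img[S_{c\bar o}\ S_{co}]=\cR,\qquad \Img[S_{c\bar o}\ S_{\df}]=\cN .
\]
It is \emph{blockwise symplectic} if its blocks have $n_3$, $n_3$, $2n_1$ and $2n_2$ columns, respectively, and
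\[
S^\top\JJ_nS=\bar\JJ\triangleq\diag(\JJ_{n_3},\JJ_{n_1},\JJ_{n_2}).
\]
\end{definition}

The columns of a Kalman transformation are independent, so $\Img(S_{c\bar o})=\cR\cap\cN$. Quantum mechanics enters the construction only through the following lemma.

\begin{lemma}\label{lem:dual}
For the system (\ref{eq:sys}), $\cR^\perp=\JJ_n\cN$.
\end{lemma}

\textit{Proof:} By Eq.~(\ref{eq:PR}), $(A^kB)^\top\JJ_n=-\JJ_mC(BC-A)^k$. Hence $\JJ_nx\perp\cR$ if and only if $C(A-BC)^kx=0$ for all $k\ge0$. This holds if and only if $CA^kx=0$ for all $k\geq0$, because either condition gives $(A-BC)^kx=A^kx$ by induction on $k$. \hfill$\blacksquare$

\section{The Kalman decomposition for passive linear quantum systems}
\label{sec:passive}

In this section, we recover the description of passive systems in \cite[Theorems 3.1 and 3.2]{ZGPG18}. The construction for general systems does not depend on it.

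\begin{theorem}\label{thm:passive}
If the system (\ref{eq:sys}) is passive, then $\cR^\perp=\cN$. Moreover, the complexification of $\cN$ is spanned by the eigenvectors of $A$ with eigenvalues in $\imath\mathbb R$.
\end{theorem}

\textit{Proof:} Passivity gives $CA^k\JJ_n=\JJ_mCA^k$. So $\JJ_n\cN=\cN$, and Lemma~\ref{lem:dual} gives the first claim. Passivity also gives $A^\sharp=A^\top$ and $C^\sharp=C^\top$, whence $A+A^\top=-C^\top C$. The restriction of $A$ to $\cN$ is therefore skew-symmetric, so it is diagonalizable over $\mathbb C$ with eigenvalues in $\imath\mathbb R$. Conversely, if $Av=\imath\omega v$ with $\omega$ real, then $\|Cv\|^2=-v^\dag(A+A^\top)v=0$, and thus $CA^kv=0$ for all $k$. \hfill$\blacksquare$

\section{The Kalman decomposition for general linear quantum systems}
\label{sec:general}

We construct the decomposition in Subsection~\ref{subsec:real}, and rewrite it for annihilation and creation operators in Subsection~\ref{subsec:complex}. In Subsection~\ref{subsec:orth}, we show that the transformation is as well conditioned as the system permits.

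\subsection{The Kalman decomposition in the real quadrature operator representation}
\label{subsec:real}

We first recall the normal form of a skew-symmetric matrix, with its usual proof.

\begin{lemma}\label{lem:skew}
An invertible real skew-symmetric matrix $W$ has even order $2k$, and $O^\top WO=\JJ_k\,\diag(\Sigma,\Sigma)$ for some real orthogonal $O$ and some positive diagonal $\Sigma$.
\end{lemma}

\textit{Proof:} Let $e$ be a unit eigenvector of $W^\top W=-W^2$ with eigenvalue $\sigma^2$, $\sigma>0$, and put $f=-We/\sigma$. Then $e,f$ are orthonormal, $We=-\sigma f$ and $Wf=\sigma e$. Their orthogonal complement is $W$-invariant, so we may repeat the step there. Take $O=[e_1\cdots e_k\ f_1\cdots f_k]$. \hfill$\blacksquare$

Now define the three subspaces
\begin{equation}\label{eq:KEF}
\cK\triangleq\cR\cap\cN,\quad
\cE\triangleq\cR\cap\cK^\perp,\quad
\cF\triangleq\cN\cap\cK^\perp .
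\end{equation}

\begin{theorem}\label{thm:real}
Every linear quantum system (\ref{eq:sys}) has a blockwise symplectic Kalman transformation $S$, which is also orthogonal if $\cE\perp\cF$. In the variables
\[
[\bs q_h^\top\ \ \bs p_h^\top\ \ \bs x_{co}^\top\ \ \bs x_{\df}^\top]^\top\triangleq S^{-1}\bs x,
\]
the matrices $\bar A=S^{-1}AS$, $\bar B=S^{-1}B$ and $\bar C=CS$ have the form
\begin{align}
\bar A&=\begin{bmatrix}
A_h^{11}&A_h^{12}&A_{12}&A_{13}\\
0&A_h^{22}&0&0\\
0&A_{21}&A_{co}&0\\
0&A_{31}&0&A_{\df}
\end{bmatrix},\quad
\bar B=\begin{bmatrix}B_h\\0\\B_{co}\\0\end{bmatrix},\notag\\
\bar C&=\begin{bmatrix}0&C_h&C_{co}&0\end{bmatrix}.\label{eq:form}
\end{align}
\end{theorem}

\textit{Proof:} We have $\cR=\cK\oplus\cE$ and $\cN=\cK\oplus\cF$. So Lemma~\ref{lem:dual} gives the \emph{orthogonal} decomposition
\begin{equation}\label{eq:split}
\mathbb R^{2n}=\cR\oplus\JJ_n\cN=\cK\oplus\cE\oplus\JJ_n\cK\oplus\JJ_n\cF .
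\end{equation}
Let the columns of $U_1$, $U_2$ and $U_3$ be orthonormal bases of $\cE$, $\cF$ and $\cK$, respectively. Put $n_3=\dim\cK$ and
\[
U_h\triangleq[U_3\ \ {-\JJ_nU_3}],\qquad U\triangleq[U_h\ \ U_1\ \ U_2].
\]
By Eq.~(\ref{eq:split}), $U$ is square, $\cK\perp\JJ_n\cK$ and $\cE\perp\JJ_n\cF$. Also, $\Img(U_h)$ is orthogonal to $\cE$ and $\JJ_n\cF$. Being $\JJ_n$-invariant, it is orthogonal to $\JJ_n\cE$ and $\cF$ as well. Therefore
\begin{align}
U^\top U&=\begin{bmatrix}I&0&0\\0&I&M\\0&M^\top&I\end{bmatrix},\label{eq:gram}\\
U^\top\JJ_nU&=\diag(\JJ_{n_3},W_1,W_2),\label{eq:skewgram}
\end{align}
where $M\triangleq U_1^\top U_2$ and $W_i\triangleq U_i^\top\JJ_nU_i$.

Since $\cE\cap\cF=\cK\cap\cK^\perp=\{0\}$, the columns of $U$ are independent. So the skew-symmetric matrices $W_1$ and $W_2$ are invertible. By Lemma~\ref{lem:skew}, we may choose the orthonormal bases $U_1$ and $U_2$ so that $W_i=\JJ_{n_i}D_i$, with $D_i=\diag(\Sigma_i,\Sigma_i)$ positive and diagonal. Define
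\begin{equation}\label{eq:S}
D\triangleq\diag(I_{2n_3},D_1,D_2),\qquad S\triangleq UD^{-1/2}.
\end{equation}
Then $U^\top\JJ_nU=\bar\JJ D$, and $D$ commutes with $\bar\JJ$, so $S^\top\JJ_nS=\bar\JJ$. The four column blocks of $S$ span $\cK$, $\JJ_n\cK$, $\cE$ and $\cF$. Hence $S$ is a blockwise symplectic Kalman transformation.

The zeros in the first, third and fourth block columns of $\bar A$ follow from $A\cK\subset\cK$, $A\cE\subset\cR$ and $A\cF\subset\cN$. Those in $\bar B$ and $\bar C$ follow from $\Img(B)\subset\cR$ and $\cN\subset\Ker(C)$.

Finally, suppose that $\cE\perp\cF$. Then $M=0$, so $U$ is orthogonal, and so is $\bar\JJ D=U^\top\JJ_nU$. This forces $D=I$ and $S=U$. \hfill$\blacksquare$

\begin{remark}\label{rem:phys}
The physical interpretation given in \cite{ZGPG18} does not require orthogonality. The new variables have commutation matrix $\imath S^{-1}\JJ_nS^{-\top}=\imath\bar\JJ$, so the $c\bar o$ variables $\bs q_h$ are conjugate to the $\bar co$ variables $\bs p_h$. Since $\bs p_h(t)=e^{A_h^{22}t}\bs p_h(0)$, the entries of $\bs p_h$ commute at all pairs of times. They are thus quantum-nondemolition variables, and span a quantum-mechanics-free subsystem \cite{TC12}. Moreover, Eq.~(\ref{eq:PR}) holds for $(\bar A,\bar B,\bar C)$ with $\bar\JJ$ in place of $\JJ_n$. Reading off its $co$ and $\df$ blocks shows that $(A_{co},B_{co},C_{co})$ and $(A_{\df},0,0)$ are physically realizable. The first is the system induced on $\cR/\cK$, so it is controllable and observable. The second is the decoherence-free subsystem.
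\end{remark}

\subsection{The Kalman decomposition in the complex annihilation-creation operator representation}
\label{subsec:complex}

With $S$ as in Eq.~(\ref{eq:S}) and $\bar V\triangleq\diag(V_{n_3},V_{n_1},V_{n_2})$, let
\[
T=[T_h\ \ T_{co}\ \ T_{\df}]\triangleq V_n^\dag S\bar V .
\]

\begin{theorem}\label{thm:complex}
The matrix $T$ is blockwise Bogoliubov; that is, its three blocks are doubled-up and $T^\dag J_nT=\bar J\triangleq\diag(J_{n_3},J_{n_1},J_{n_2})$. Moreover,
\begin{align*}
T^{-1}\mathcal AT&=\begin{bmatrix}
\mathcal A_h&\mathcal A_{12}&\mathcal A_{13}\\
\mathcal A_{21}&\mathcal A_{co}&0\\
\mathcal A_{31}&0&\mathcal A_{\df}
\end{bmatrix},\quad
T^{-1}\mathcal B=\begin{bmatrix}\mathcal B_h\\\mathcal B_{co}\\0\end{bmatrix},\\
\mathcal CT&=\begin{bmatrix}\mathcal C_h&\mathcal C_{co}&0\end{bmatrix}.
\end{align*}
If $\cE\perp\cF$, then $T$ is unitary, and its blocks have the form $\diag(Z_i,Z_i^\#)$ with $Z_i\in\mathbb C^{n\times n_i}$, for $i=3,1,2$, respectively.
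\end{theorem}

\textit{Proof:} The blocks are doubled-up because $S$ is real, and $T^\dag J_nT=\imath\bar V^\dag\bar\JJ\bar V=\bar J$. The three transformed matrices equal $\bar V^\dag\bar A\bar V$, $\bar V^\dag\bar BV_m$ and $V_m^\dag\bar C\bar V$, and inherit their zeros from Eq.~(\ref{eq:form}). If $\cE\perp\cF$, then $T$ is a product of unitary matrices. Hence $J_nT=T\bar J$, so the off-diagonal parts of each doubled-up block vanish. \hfill$\blacksquare$

\begin{remark}
Listing the position columns of $S$ before its momentum columns gives a symplectic matrix $\tilde S$, and $\tilde T=V_n^\dag\tilde SV_n$ is Bogoliubov. If $\cE\perp\cF$, these are the orthogonal and unitary matrices required in \cite[Theorems 4.3 and 4.1]{ZGPG18}. In that case the $c\bar o$ basis is $V_n^\dag U_3=\frac1{\sqrt2}\bigl[\begin{smallmatrix}Z_3\\Z_3^\#\end{smallmatrix}\bigr]$. So, in the notation of \cite{ZGPG18}, one can take $Y$ empty and $\Pi=I$.
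\end{remark}

\subsection{Orthogonality and conditioning of the Kalman decomposition}
\label{subsec:orth}

The construction in \cite{ZGPG18} starts from the subspaces
\begin{align}
R_{c\bar o}&=\cR\cap\cN,& R_{\bar co}&=\cR^\perp\cap\cN^\perp,\notag\\
R_{co}&=\cR\cap\cN^\perp,& R_{\df}&=\cR^\perp\cap\cN,\label{eq:four}
\end{align}
or rather from the images of their complexifications under $V_n^\dag$. The next result shows that the hypothesis $\cE\perp\cF$ cannot be weakened, and that it is exactly the spanning property asserted in \cite[Lemma 4.2]{ZGPG18}.

\begin{proposition}\label{prop:orth}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The system (\ref{eq:sys}) has an orthogonal Kalman transformation.
\item[(ii)] $\cE\perp\cF$.
\item[(iii)] The subspaces (\ref{eq:four}) span $\mathbb R^{2n}$.
\end{enumerate}
When they hold, the column blocks of $S$ in Eq.~(\ref{eq:S}) are orthonormal bases of the subspaces (\ref{eq:four}). They hold if the system is passive, if $n_1=0$, or if $n_2=0$.
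\end{proposition}

\textit{Proof:} Theorem~\ref{thm:real} shows that (ii) implies (i). Conversely, the first block of an orthogonal Kalman transformation spans $\cK$, so its third and fourth blocks span $\cE$ and $\cF$. This gives (ii). By Lemma~\ref{lem:dual}, $\cR^\perp=\JJ_n\cN$, and hence $\cN^\perp=\JJ_n\cR$. Therefore
\begin{align}
R_{c\bar o}&=\cK,& R_{\bar co}&=\JJ_n\cK,\notag\\
R_{co}&=\cE\cap\cF^\perp,& R_{\df}&=\cF\cap\cE^\perp.\label{eq:four2}
\end{align}
Since $U$ is invertible, $\mathbb R^{2n}$ is the direct sum of $\cK$, $\JJ_n\cK$, $\cE$ and $\cF$. So (iii) holds if and only if $R_{co}=\cE$ and $R_{\df}=\cF$, which is (ii). This also identifies the column blocks. Finally, (ii) is trivial if $n_1n_2=0$, and it follows from Theorem~\ref{thm:passive} for a passive system. \hfill$\blacksquare$

Orthogonality is of interest for numerical stability, so we determine the best conditioning available in general. Let
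\[
c\triangleq\|M\|=\max\{e^\top f:\ e\in\cE,\ f\in\cF,\ \|e\|,\|f\|\le1\}.
\]
This is the cosine of the Friedrichs angle between $\cR$ and $\cN$. We have $c<1$ because $\cE\cap\cF=\{0\}$.

\begin{proposition}\label{prop:cond}
Every Kalman transformation $S'$ of the system (\ref{eq:sys}), symplectic or not, satisfies
\[
\kappa(S')\ge\gamma\triangleq\sqrt{\frac{1+c}{1-c}} .
\]
The matrix $S$ in Eq.~(\ref{eq:S}) has $\kappa(S)=\gamma$.
\end{proposition}

\textit{Proof:} For the lower bound we may assume $c>0$. Choose unit vectors $e\in\cE$ and $f\in\cF$ with $e^\top f=c$. Let $\Gamma=S'\diag(I,I,I,-I)(S')^{-1}$, partitioned as in Definition~\ref{def:K}. Then $\Gamma e=e$, and $\Gamma f=k-f$ for some $k\in\cK$. Since $k\perp e+f$,
\[
\kappa(S')\ge\|\Gamma\|\ge\frac{\|e+f-k\|}{\|e-f\|}\ge\frac{\|e+f\|}{\|e-f\|}=\gamma .
\]

Next, $Q=[U_h\ \ U_1\ \ \JJ_nU_2]$ is orthogonal by Eq.~(\ref{eq:split}). So each of the matrices
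\[
Q^\top\JJ_nU_1=\begin{bmatrix}0\\W_1\\M^\top\end{bmatrix},\qquad
Q^\top U_2=\begin{bmatrix}0\\M\\-W_2\end{bmatrix}
\]
has orthonormal columns. That is, $D_1^2=I-MM^\top$ and $D_2^2=I-M^\top M$. Put $G=U^\top U-I$. By Eq.~(\ref{eq:gram}), $G$ is symmetric, $\|G\|=c$, and $D^2=I-G^2$. Consequently,
\[
S^\top S=D^{-1/2}(I+G)D^{-1/2}=(I+G)^{1/2}(I-G)^{-1/2}.
\]
The eigenvalues of this matrix lie in $[\gamma^{-1},\gamma]$, so $\kappa(S)\le\gamma$. \hfill$\blacksquare$

\begin{remark}
For two complementary subspaces and no symplectic constraint, the optimal value $\gamma$ is classical; see \cite{D83}. Proposition~\ref{prop:cond} shows that preserving the commutation relations does not increase it.
\end{remark}

\section{Application to a two-mode system}
\label{sec:apps}

In this section, we show that the conditions of Proposition~\ref{prop:orth} can fail. The mechanism is a dark Bogoliubov mode, well known in opto-mechanical reservoir engineering \cite{WC13}.

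Fix $r>0$, and put $\alpha=\cosh r$ and $\beta=\sinh r$. Take $n=2$, $m=1$, and
\begin{equation}\label{eq:ex}
\bs H=\bs a_1^*\bs a_1-\bs a_2^*\bs a_2,\qquad
\bs L=\alpha\bs a_1+\beta\bs a_2^*,
\end{equation}
where $\bs a_j=(\bs q_j+\imath\bs p_j)/\sqrt2$. In the variables $(\bs q_1,\bs q_2,\bs p_1,\bs p_2)$, we have $H=\diag(1,-1,1,-1)$, $A=\JJ_2H+\frac12BC$, and
\[
C=\begin{bmatrix}\alpha&\beta&0&0\\0&0&\alpha&-\beta\end{bmatrix},\quad
B^\top=-\begin{bmatrix}\alpha&-\beta&0&0\\0&0&\alpha&\beta\end{bmatrix}.
\]
Direct multiplication gives
\begin{equation}\label{eq:exid}
CB=-I_2,\quad C\JJ_2H=\JJ_1C,\quad(\JJ_2H)^2=-I_4 .
\end{equation}

\begin{proposition}\label{prop:ex}
For the system (\ref{eq:ex}), the following hold.
\begin{enumerate}
\item[(i)] All four subspaces (\ref{eq:four}) are zero, and the least condition number of a Kalman transformation is $e^{2r}$.
\item[(ii)] No real orthogonal matrix produces even the zero pattern (\ref{eq:form}), for any block sizes $n_3,n_3,2n_1,2n_2$ other than the vacuous choice $n_2=n_3=0$.
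\end{enumerate}
\end{proposition}

\textit{Proof:} (i) By Eq.~(\ref{eq:exid}), $CA=(\JJ_1-\frac12I_2)C$, so $\cN=\Ker(C)$. Lemma~\ref{lem:dual} gives $\dim\cR=2$, so $\cR=\Img(B)$. Since $CB$ is invertible, $\cK=\{0\}$. We may therefore take
\[
[U_1\ \ U_2]=\frac1{\sqrt{\cosh2r}}
\left[\begin{array}{cc|cc}
\alpha&0&-\beta&0\\-\beta&0&\alpha&0\\0&\alpha&0&\beta\\0&\beta&0&\alpha
\end{array}\right].
\]
Then $M=\tanh(2r)\,\diag(-1,1)$ is invertible, so all the subspaces in Eq.~(\ref{eq:four2}) vanish. Also $c=\tanh2r$, which gives $\gamma=e^{2r}$ in Proposition~\ref{prop:cond}.

(ii) Suppose that an orthogonal matrix produces the pattern. If $n_2>0$, its last column $s$ satisfies $Cs=0$ and $B^\top s=0$. As $\alpha\beta\ne0$, this forces $s=0$. If $n_3=1$, its first column is a real eigenvector of $A$ in $\Ker(C)$, hence a real eigenvector of $\JJ_2H$. This contradicts $(\JJ_2H)^2=-I_4$. If $n_3=2$, then $CB=\bar C\bar B=0$, contrary to Eq.~(\ref{eq:exid}). \hfill$\blacksquare$

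The vacuous choice would label the whole system as controllable and observable, and it is neither. Thus \cite[Theorems 4.1--4.4]{ZGPG18} fail for this system, as do \cite[Theorems 3.1 and 4.1]{ZLDP23}.

Theorem~\ref{thm:real} applies with $n_1=n_2=1$, $n_3=0$ and $S=\sqrt{\cosh2r}\,[U_1\ U_2]$. This is the two-mode squeezing transformation
\[
\bs a_{co}=\alpha\bs a_1+\beta\bs a_2^*,\qquad
\bs a_{\df}=\beta\bs a_1^*+\alpha\bs a_2 .
\]
With $\bs b$ and $\bs b_{\rm out}$ the annihilation operators of the input and output fields, the Kalman canonical form is
\begin{align*}
\dot{\bs a}_{co}&=-(\tfrac12+\imath)\bs a_{co}-\bs b,\qquad
\dot{\bs a}_{\df}=\imath\bs a_{\df},\\
\bs b_{\rm out}&=\bs a_{co}+\bs b .
\end{align*}
The system has a decoherence-free mode, but squeezing is needed to isolate it.

\section{Conclusion}
\label{sec:con}

We have derived the quantum Kalman canonical form from the identity $\cR^\perp=\JJ_n\cN$ by rescaling orthonormal bases. The resulting transformation always preserves the commutation relations, and has the least condition number among Kalman transformations. It is orthogonal exactly when the controllable and unobservable subspaces are orthogonal after their intersection is removed. This is so for passive systems. For general systems it can fail, and the least condition number can be arbitrarily large even with two modes and one field.

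\end{document}
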